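# Recovering Heterogeneous Day-to-Day Learning from Anonymous Link Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commuters differ in how fast they learn and how strongly they react to costs, but traffic counts record neither identities nor paths. This paper determines when, and how accurately, link counts and travel costs reveal the distribution of these two traits in a logit day-to-day model. We give a necessary and sufficient rank condition under which expected counts identify the trip-weighted distribution of every origin-destination pair, with no parametric assumption. A single detector can suffice. With $N$ commuters, $T$ days, and cost shocks of size $s$, the minimax error has order $\min\{1,\log(e/s)/\log(NT)\}$. Least squares attains this rate under arbitrary congestion feedback, and for fixed $s$ its flow predictions converge polynomially. When congestion is the only source of cost variation, the distribution can still be recovered. If such a network admits a stable equilibrium, however, uniformly consistent estimation and prediction are possible as $N\to\infty$ if and only if $T$ grows faster than every power of $N$.

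*Keywords:* Day-to-day dynamics, User heterogeneity, Link counts, Identifiability, Minimax rates

## 1. Introduction

Day-to-day models explain network flows through the way travelers revise their expectations. In the dynamics of Horowitz (1984), travelers average past costs and choose paths by a logit rule. Stochastic versions let the realized choices determine congestion, which then feeds back into learning (Cascetta, 1989; Davis and Nihan, 1993; Cantarella and Cascetta, 1995). To use these models, an analyst needs the learning rates and cost sensitivities of the population.

Statistical work on this inverse problem has concentrated on finitely many parameters. Parry and Hazelton (2013) and Hazelton and Parry (2016) fit day-to-day models to link counts. Guarda and Qian (2022) and Hong and Kim (2026) estimate preferences in static equilibrium models from aggregate data. Vardi (1996) identifies demand rates from link counts when routing is known.

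The closest study is Wu et al. (2026). They prove identifiability for homogeneous commuters whose paths are observed, and consistency under an assumed separation in Kullback–Leibler divergence. They also introduce a heterogeneous model and find by simulation that anonymization leads to underestimated dispersion. They leave identification of the population distribution from anonymized data open, and they note that link counts pose a further obstacle.

Related problems have been studied in econometrics. Aggregates of linear dynamic units reveal the distribution of their persistence parameters (Robinson, 1978; Lewbel, 1994). Fox et al. (2012) identify a static mixed logit from its derivatives at zero covariates. Gaillac and Gautier (2022) obtain minimax rates for linear random coefficients with independent observations and bounded regressors. These arguments do not cover the day-to-day problem. Here the covariate is the entire cost history, that history is produced by the unknown population, and only one realization is observed. It also leaves each type of commuter with a different perception, so derivatives at zero are not available.

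This paper addresses the problem for the learning parameters, using link counts in place of path counts. Its contributions are as follows.

- *Exact identification condition.* A rank condition on the detectors characterizes identification from expected counts. Under it, cost variation over a fixed number of days determines the distribution after any earlier history (Theorem 1).
- *Optimal rates under feedback.* We derive matching upper and lower bounds in the population size, the horizon, and the size of cost shocks. No stationarity, mixing, or stability is assumed (Theorem 2).
- *Limits of passive observation.* Random route choices alone identify the distribution. Near a stable equilibrium, the horizon required is superpolynomial in the population size (Theorem 3).

Section 2 gives the model, the estimator, and the first two theorems. Section 3 removes external shocks, and Section 4 concludes. All proofs are in Appendix A.

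## 2. Model and Estimation

### 2.1. Individual day-to-day choice model

We use the choice model of Wu et al. (2026) on a general network. Each origin-destination (OD) pair $w\in W$ has a finite set $P^w$ of paths with distinct link sets. There are $M$ paths in total, and $\Delta$ is the 0–1 link-path incidence matrix. Costs are additive over links, so the path cost vector $c_t$ of day $t$ lies in $U=\operatorname{range}(\Delta^\top)$. Let $d=\dim U$, and let $|\cdot|$ denote the maximum norm.

Of the $N$ commuters, $N_w$ belong to pair $w$, where $|N_w-\pi_wN|\le1$ for fixed shares $\pi_w>0$. Commuter $n$ has a learning rate $\eta^n$, a sensitivity $\theta^n$, and a non-travel probability $\rho^n$. These triples are arbitrary points of a known compact box $\Theta\subset(0,1)\times(0,\infty)\times(0,1)$ with nonempty interior.

We choose the cost unit so that $\theta\le1$ on $\Theta$. The costs and the unknown initial perceptions $V_1^n\in U$ are bounded in norm by a constant $\bar c\ge\sqrt M$. Costs may have either sign, since only differences within an OD pair matter. Perceptions evolve as

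$$V^n_{t+1}=(1-\eta^n)V^n_t+\eta^nc_t .$$

Given the past $\mathcal F_{t-1}$, commuters choose independently. Commuter $n$ of pair $w$ stays home with probability $\rho^n$ and takes path $i\in P^w$ with probability $(1-\rho^n)S_i(\theta^nV_t^n)$, where

$$S_i(v)=\frac{e^{-v_i}}{\sum_{j\in P^w}e^{-v_j}} .$$

The cost $c_t$ may depend on all choices up to and including day $t$. For $t\le T$, the analyst observes $c_t$ and the vector $Y_t$ of commuter counts on a set $A$ of monitored links.

The target is the family $\mu=(\mu_w)_{w\in W}$ of trip-weighted distributions

$$\mu_w=\frac1N\sum_{n\text{ in pair }w}(1-\rho^n)\,\delta_{(\eta^n,\theta^n)} .$$

The mass of $\mu_w$ is the expected demand of pair $w$ divided by $N$. If $\rho$ is drawn independently of $(\eta,\theta)$, as in the hierarchical model of Wu et al., then $\mu_w$ is proportional to the population distribution of $(\eta,\theta)$, up to sampling error.

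Let $\mathcal M$ be the set of families of nonnegative measures on the $(\eta,\theta)$-box with combined mass at most 1. Let $\mathcal D$ be the set of signed families with combined total variation at most 2.

### 2.2. Estimation algorithm

Set $\beta=\theta\eta$ and $\lambda=1-\eta$. These lie in compact intervals $[\beta_0,\beta_1]$ and $[\lambda_0,\lambda_1]$ inside $(0,1)$. A *history* is a sequence $h=(h_0,h_1,\dots)$ in $U$ with $|h_k|\le\bar c$, listed from the most recent day backward. Write $h(\lambda)=\sum_k\lambda^kh_k$.

The *usage function* of link $a$ by pair $w$ and the *response* of that link are

$$\psi_{a,w}(v)=\sum_{i\in P^w:\,a\in i}S_i(v),\qquad F_{a,\nu}(h)=\sum_w\int\psi_{a,w}\big(\beta h(\lambda)\big)\,d\nu_w .$$

Let $F_\nu=(F_{a,\nu})_{a\in A}$ and $h^t=(c_{t-1},\dots,c_1,0,0,\dots)$. Solving the learning recursion gives

$$\mathbb E[Y_t/N\mid\mathcal F_{t-1}]=F_\mu(h^t)+O(\lambda_1^{t}). \tag{1}$$

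The estimator is any measurable solution of

$$\hat\mu\in\arg\min_{\nu\in\mathcal M}\sum_{T/2<t\le T}\big\|Y_t/N-F_\nu(h^t)\big\|_2^2 . \tag{2}$$

This convex problem is a dynamic counterpart of the mixture least squares of Fox et al. (2016). It has no tuning parameter and uses no knowledge of how costs are generated.

We measure errors in three ways:

$$\|\nu\|_{\rm dist}=\max_w\ \sup\Big\{\int\varphi\,d\nu_w:\ |\varphi|\le1,\ \operatorname{Lip}(\varphi)\le1\Big\},$$

$$\|\nu\|_{\rm flow}=\sup_{w,\ i\in P^w,\ h}\Big|\int S_i(\beta h(\lambda))\,d\nu_w\Big|,\qquad \|\nu\|_{\rm mom}=\sup_{w;\ j,m\in\mathbb Z_{\ge0}}\Big|\int\beta^j\lambda^m\,d\nu_w\Big| .$$

The first is the bounded-Lipschitz form of the Wasserstein distance. The second is the largest error in a predicted path share under any prescribed cost history, including one with a toll that was never observed. The third is an intermediate quantity.

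The minimax risks $R_{\rm dist}$ and $R_{\rm flow}$ are the smallest worst-case expected errors achievable by any estimator. The worst case is over individual parameters, initial perceptions, and the cost mechanisms allowed by the assumption in force.

Throughout, $c,C$, and $N_0$ denote positive constants that may change between occurrences. They depend only on the network, $A$, $\Theta$, $\bar c$, the shares $\pi_w$, and, in Section 3, the link cost functions.

### 2.3. Theoretical results

#### 2.3.1. Identifiability

A usage function $\psi_{a,w}$ is nonconstant exactly when some, but not all, paths of $w$ contain $a$. For each monitored link, discard the OD pairs with constant usage. Partition the rest into *classes* having the same usage function on $U$.

**Assumption 1 (Detector coverage).** The indicator vectors of the classes, collected over all $a\in A$, span $\mathbb R^W$.

For example, suppose each OD pair chooses between a path over a common bridge and a bypass. One detector on the bridge satisfies the assumption if the difference between the two link-incidence vectors is distinct for each pair. The number of pairs is unrestricted.

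**Theorem 1.**

(a) *Under Assumption 1, there are an integer $L$ and constants $\gamma,C>0$ with the following property. For every $\nu\in\mathcal D$ and every earlier history $(h_k)_{k\ge L}$,*

$$\|\nu\|_{\rm mom}\le C\Big(\sup_{|h_0|,\dots,|h_{L-1}|\le1}|F_\nu(h)|\Big)^{\gamma}. \tag{3}$$

*In particular, two members of $\mathcal M$ coincide if, after one fixed earlier history, their responses agree on a set of $(h_0,\dots,h_{L-1})$ of positive Lebesgue measure.*

(b) *If Assumption 1 fails, two different members of $\mathcal M$ have the same response to every history.*

The key feature of (3) is that $L$ depends neither on the earlier history nor on the desired accuracy. This comes from exponential smoothing: a derivative of the response with respect to costs at lags $k_1,\dots,k_j$ depends on the lags only through their sum. High-order derivatives in a few recent days therefore reproduce derivatives in the remote past, and this lets us remove the effect of that past.

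#### 2.3.2. Consistency and optimal rates

**Assumption 2 (Cost shocks).** For some $s\in(0,1]$, the conditional law of $c_t$ given $\mathcal F_{t-1}$ has a density on $U$ bounded by $s^{-d}$.

This holds when link costs are an arbitrary bounded function of current and past flows plus independent uniform disturbances of size proportional to $s$. Oscillating or chaotic dynamics and adaptive tolls are allowed.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let*

$$K=1+\frac{\log(NT)}{\log(e/s)} .$$

(a) *If $T\ge(\log N)^4$, then for every population and cost mechanism,*

$$\mathbb E\|\hat\mu-\mu\|_{\rm dist}\le C/K,\qquad \mathbb E\|\hat\mu-\mu\|_{\rm flow}\le Ce^{-cK}. \tag{4}$$

(b) *If $N\ge N_0$ and $T\le\exp(N^{1/4})$, then*

$$R_{\rm dist}\ge c/K,\qquad R_{\rm flow}\ge ce^{-CK}. \tag{5}$$

*These lower bounds hold even if every daily path count is observed.*

For fixed $s$, the distribution is recovered at the optimal rate $1/\log(NT)$. Predictions converge at the much faster rate $(NT)^{-c}$, including predictions for paths that pass no detector. Part (b) also shows that a complete set of anonymized path counts does not improve the order of the minimax distribution error.

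## 3. Model Extension: Costs Generated by Congestion Alone

In the classical stochastic process models, all randomness comes from the travelers. Costs are then discrete, and Assumption 2 fails.

**Assumption 3 (Pure congestion).** Let $O_t$ be the vector of path counts. Then $c_t=\Gamma(O_t/N)$, where $\Gamma(x)=\Delta^\top\tau(\Delta x)$ and $\tau$ acts linkwise. Each link cost function $\tau_a$ is $C^1$ on $[0,1]$, with $\tau_a'>0$ on $(0,1]$.

This includes the usual Bureau of Public Roads functions with capacities proportional to $N$.

For a type $(\eta_0,\theta_0,\rho_0)$, the deterministic Horowitz map on $U$ is

$$\Psi(V)=(1-\eta_0)V+\eta_0\Gamma(x(V)),\qquad x_i(V)=\pi_w(1-\rho_0)S_i(\theta_0V),\quad i\in P^w .$$

We say that the network *admits a stable equilibrium* if, for some interior type, $\Psi$ has a fixed point $V^*$ at which its Jacobian has spectral radius below one.

This condition holds whenever $\Theta$ contains sufficiently small learning rates. Indeed, a fixed point exists by Brouwer's theorem and does not depend on $\eta_0$. The Jacobian of $\Gamma\circ x$ is minus a product of two positive semidefinite matrices, so the eigenvalues for $\Psi$ have the form $1-\eta_0(1+\xi)$ with $\xi\ge0$.

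**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and let $K=\log(NT)/\log N$.*

(a) *The bounds (4) hold for $N\ge N_0$ and $T\le\exp(N^{1/4})$. No stability condition is needed.*

(b) *Suppose the network admits a stable equilibrium, and let $N\to\infty$ with $T=T(N)$. Then each of $R_{\rm dist}$ and $R_{\rm flow}$ tends to zero if and only if $\log T/\log N\to\infty$.*

(c) *Suppose also that the paths of some OD pair have equal costs at $V^*$. Then the bounds (5) hold for $N\ge N_0$ and $T\le\exp(N^{1/4})$.*

*The lower bounds hold even if every daily path count is observed.*

The travelers' own randomness thus acts like a shock of size $N^{-1/2}$. A larger population gives more precise shares, but it also stays closer to equilibrium. By part (b), for every polynomial horizon there are two populations that cannot be reliably distinguished, although their responses to some cost history differ by a fixed fraction of demand.

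## 4. Conclusion

Travel costs and anonymous link counts determine the distribution of day-to-day learning behavior under an explicit condition on detector placement. The attainable accuracy is governed by the size of cost variation. For practice, this favors randomized tolls or naturally occurring disturbances over long observation of a network at rest.

The results assume observed costs, the stated learning rule, and a compact parameter box. The constants have not been optimized and may be large, so the theorems do not prescribe sample sizes. Non-travel probabilities enter as unknown weights, and their own distribution is not estimated. The best exponent for flow prediction and the exact rate in Theorem 3 without equal equilibrium costs remain open.

## Appendix A. Proof of Main Results

Two elementary facts are used repeatedly. First, if $|\operatorname{Im}v|\le1$, then $\operatorname{Re}e^{-v_j}\ge\cos(1)\,|e^{-v_j}|$. Hence the $S_i$ are holomorphic there and

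$$\sum_{i\in P^w}|S_i(v)|\le2. \tag{6}$$

Since $\beta\sum_k\lambda^k=\theta\le1$, each $F_{a,\nu}$ with $\nu\in\mathcal D$ is holomorphic and bounded by 4 when finitely many $h_k$ vary with $|\operatorname{Im}h_k|\le1$.

Second, consider a polynomial of degree at most $p\ge1$ in each variable that is bounded by 1 on a fixed nondegenerate interval or rectangle. The absolute values of its coefficients sum to at most $C^p$, as expansion in Chebyshev polynomials shows.

### Proof for Theorem 1

We begin with the lemma that separates OD pairs. Call $r$ *admissible* if $r=\log(G_0/G_1)$, where each $G_l(y)$ is a nonempty finite sum of exponentials $e^{by}$ with distinct real exponents and unit coefficients. Its *mirror* $r^*(y)=-r(-y)$ is also admissible.

Let $p_n(r;\sigma)$ be the coefficient of $z^n$ in $1/(1+e^{z+r(\sigma z)})$. It is a polynomial in $\sigma$. The symmetry of the logistic function gives

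$$p_n(r^*;\sigma)=(-1)^{n+1}p_n(r;\sigma),\qquad n\ge1. \tag{7}$$

**Lemma 1.** *Let $\mathcal R$ be a finite set of admissible functions in which no two distinct members are mirrors of each other. There are $n_0$ and $C$ such that, for $n\ge n_0$,*

$$\max_r|x_r|\le C^n\sup_{\sigma\in\mathbb C,\ |\sigma|\le1}\Big|\sum_{r\in\mathcal R}x_rp_n(r;\sigma)\Big|$$

*for all real $(x_r)$ such that $x_r=0$ whenever $r=r^*$ and $n$ is even.*

*Proof for Lemma 1.* For small $\sigma$, let $z_r(\sigma)$ be the holomorphic solution of $z+r(\sigma z)=\mathrm i\pi$ with $z_r(0)=\mathrm i\pi-r(0)$. We claim that $z_r/z_{\tilde r}$ is nonconstant whenever $r\ne\tilde r$ are admissible.

Suppose $z_r=\kappa z_{\tilde r}$. The variable $y=\sigma z_r(\sigma)$ covers a neighborhood of 0, on which

$$\mathrm i\pi-r(y)=\kappa\big(\mathrm i\pi-\tilde r(y/\kappa)\big).$$

If $\kappa$ is real, the imaginary parts at $y=0$ give $\kappa=1$, so $r=\tilde r$.

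If $\kappa$ is not real, differentiate to obtain the identity $r'(y)=\tilde r'(y/\kappa)$ of meromorphic functions. The left side is bounded outside a vertical strip, because one exponential dominates each $G_l$ there. The right side is bounded outside a nonvertical strip. The strips have bounded intersection, so $r'$ is bounded near infinity and hence rational.

Since $r'$ converges exponentially fast as $y\to+\infty$, it is constant. Thus $G_0=e^{r(0)+r'(0)y}G_1$, and comparing dominant coefficients gives $r(0)=0$. The same applies to $\tilde r$, which has the same slope. Again $r=\tilde r$, and the claim follows.

Let $\bar{\mathcal R}$ consist of the members of $\mathcal R$ and their mirrors. By the claim, there are arbitrarily small real $\sigma_0$ at which the numbers $\kappa_r=-z_r'(\sigma_0)/z_r(\sigma_0)$, $r\in\bar{\mathcal R}$, are distinct.

Choose $R_r$ strictly between $|\mathrm i\pi-r(0)|$ and $|3\mathrm i\pi-r(0)|$. For small $\sigma$, the only poles of $1/(1+e^{z+r(\sigma z)})$ in $|z|\le R_r$ are the simple poles $z_r$ and $-z_{r^*}$. They are conjugate when $\sigma$ is real. By the residue theorem,

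$$p_n(r;\sigma)=\alpha_rz_r^{-n-1}+(-1)^{n+1}\alpha_{r^*}z_{r^*}^{-n-1}+O(R_r^{-n}),\qquad \alpha_r=\frac1{1+\sigma r'(\sigma z_r)} .$$

The remainder is holomorphic in $\sigma$, so its derivatives of fixed order obey the same bound.

Put $X=\max_r|x_r||z_r(\sigma_0)|^{-n}$. For $0\le l<|\bar{\mathcal R}|$, differentiation gives

$$n^{-l}\,\partial_\sigma^l\sum_{r\in\mathcal R}x_rp_n(r;\sigma)\Big|_{\sigma=\sigma_0}=\sum_{r\in\bar{\mathcal R}}\kappa_r^ly_r+O(X/n).$$

Here $y_r$ and $y_{r^*}$ are $x_r$ times the two pole terms at $\sigma_0$. If $r=r^*$ and $x_r\neq0$, then $n$ is odd, the two terms are equal, and $y_r$ denotes their sum. Hence $\max|y_r|\ge cX$.

Invert the Vandermonde matrix $(\kappa_r^l)$ and absorb the $O(X/n)$ term for large $n$. Cauchy's inequality then bounds $X$ by a constant times the supremum in the statement. $\blacksquare$

We now prove (3). Let $\varepsilon$ be the supremum in (3). We may assume $\varepsilon\le1$. Fix $a\in A$, and put $q=\sqrt{\lambda_1}$ and $b(\lambda)=\sum_{k\ge L}\lambda^kh_k$. All constants in Steps 1–4 are independent of $L$, which is chosen at the end of Step 4.

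*Step 1: Derivatives at every lag.* Let $D_j^w(v)$ be the $j$th derivative of $\psi_{a,w}$ at a real point $v$, divided by $j!$. It is a symmetric $j$-linear form on $U$.

By polarization, the norm of such a form is at most $j^j/j!\le e^j$ times its supremum on the diagonal of the unit ball. Cauchy's inequality and (6) therefore give $\|D_j^w(v)\|\le2e^j$. Consequently, the forms

$$I_{j,m}=\sum_w\int\beta^j\lambda^mD_j^w(\beta b(\lambda))\,d\nu_w$$

satisfy $\|I_{j,m}\|\le4e^jq^{2m}$.

Let $g(z)=F_{a,\nu}(z,h_L,h_{L+1},\dots)$ for $z\in U^L$. If $|z|\le1$, then $\zeta\mapsto g(\zeta z)$ is bounded by 4 on $|\operatorname{Im}\zeta|\le1$ and by $\varepsilon$ on $[-1,1]$. By the two-constants theorem, it is bounded by $4\varepsilon^{2\gamma_0}$ on $|\zeta|\le1/2$, for an absolute constant $\gamma_0>0$. Hence the $j$th derivative of $g$ at 0, divided by $j!$, has norm at most $4(2e)^j\varepsilon^{2\gamma_0}$.

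Evaluate this form on vectors $u_1,\dots,u_j\in U$ placed at lags $k_1,\dots,k_j<L$. The result is $I_{j,k_1+\dots+k_j}[u_1,\dots,u_j]$, and every $m\le(L-1)j$ occurs as such a sum of lags. For these $m$, take the geometric mean of the two bounds on $I_{j,m}$. For larger $m$, use the first bound. In both cases,

$$\|I_{j,m}\|\le4(2e)^jq^m\big(\varepsilon^{\gamma_0}+q^{(L-1)j}\big). \tag{8}$$

*Step 2: Removing the earlier history.* Require $L$ to satisfy $4e\bar c\,q^L/(1-q)\le1/2$. Then $|\beta b(\lambda)|<1$, and Taylor expansion gives

$$D_n^w(0)[u^n]=\sum_{l\ge0}\binom{n+l}{l}D_{n+l}^w(\beta b)\big[u^n,(-\beta b)^l\big],$$

where powers denote repeated arguments. Multiply by $\beta^n\lambda^m$, expand each copy of $b$, integrate, and sum over $w$. For the form

$$J_{n,m}=\sum_wD_n^w(0)\int\beta^n\lambda^m\,d\nu_w,$$

this yields the absolutely convergent series

$$J_{n,m}[\,\cdot\,]=\sum_{l\ge0}(-1)^l\binom{n+l}{l}\sum_{k_1,\dots,k_l\ge L}I_{n+l,\,m+k_1+\dots+k_l}[\,\cdot\,,h_{k_1},\dots,h_{k_l}] .$$

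Using (8) and $\binom{n+l}l\le2^{n+l}$, and summing the geometric series, we obtain

$$\|J_{n,m}\|\le8(4e)^n\big(\varepsilon^{\gamma_0}+q^{(L-1)n}\big)\qquad\text{for all }n,m. \tag{9}$$

*Step 3: Separating the classes.* Let $\mathbf 1_a\in U$ be the indicator of the paths through $a$. Choose $v\in U$ with $|v|\le1$ such that its coordinates are distinct within each OD pair and the usage functions of different classes differ at $v$. These requirements exclude only a null set.

For a pair with nonconstant usage,

$$\psi_{a,w}(z\mathbf 1_a+yv)=\frac1{1+e^{z+r_w(y)}},\qquad r_w(y)=\log\frac{\sum_{i\in P^w:\,a\notin i}e^{-yv_i}}{\sum_{i\in P^w:\,a\in i}e^{-yv_i}} .$$

Each $r_w$ is admissible, and two pairs have the same $r_w$ exactly when they are in the same class. Moreover, $D_n^w(0)[(\mathbf 1_a+\sigma v)^n]=p_n(r_w;\sigma)$. Pairs with constant usage contribute nothing when $n\ge1$.

Let $\nu_r$ be the sum of $\nu_w$ over the class with function $r$. For complex $|\sigma|\le1$,

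$$\Big|\sum_rp_n(r;\sigma)\int\beta^n\lambda^m\,d\nu_r\Big|\le2^n\|J_{n,m}\| .$$

If two different classes are mirrors of each other, combine their terms using (7). For even $n$, omit the terms with $r=r^*$, which vanish. Lemma 1 and (9) then give

$$\Big|\int\beta^n\lambda^m\,d\chi\Big|\le C^n\big(\varepsilon^{\gamma_0}+q^{(L-1)n}\big),\qquad n\ge n_0,\ m\ge0, \tag{10}$$

in the following cases:

- $\chi=\nu_r$ and $n$ is odd, when no other class is the mirror of $r$;
- $\chi=\nu_r+\nu_{r^*}$ and $n$ is odd, for two mirror classes;
- $\chi=\nu_r-\nu_{r^*}$ and $n$ is even, for two mirror classes.

*Step 4: Recovering the low moments.* Fix one such $\chi$, an integer $k\ge n_0$, and $0\le j\le k$. For $l=1,\dots,Bk$, choose $n_l\in\{k+2l-1,k+2l\}$ with the parity for which (10) holds. The integer $B$ is fixed below.

We use the construction of von Golitschek (1983). Let $Q_0(x)=x^{j+k}$ and

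$$Q_l(x)=(n_l-j)\,x^{n_l+k}\int_x^1Q_{l-1}(y)\,y^{-1-n_l-k}\,dy .$$

By induction, $Q_{Bk}(x)=x^{j+k}-\sum_la_lx^{n_l+k}$ for some coefficients $a_l$, and

$$\sup_{[0,1]}|Q_{Bk}|\le\prod_l\Big(1-\frac{j+k}{n_l+k}\Big)\le\exp\Big(-\sum_l\frac{k}{2k+2l}\Big)\le(1+B/2)^{-k/2}.$$

Choose $B$ so that $(1+B/2)^{-1/2}\le\beta_0/e$. Dividing by $\beta^k$ gives $|\beta^j-\sum_la_l\beta^{n_l}|\le e^{-k}$ on $[\beta_0,\beta_1]$.

The polynomial $Q_{Bk}$ is bounded by 1 and has degree at most $(2B+2)k$, so $\sum_l|a_l|\le C^k$. By (10),

$$\Big|\int\beta^j\lambda^m\,d\chi\Big|\le2e^{-k}+C_1^k\big(\varepsilon^{\gamma_0}+q^{(L-1)k}\big),$$

where $C_1\ge1$ does not depend on $L$. For $j>k$, the same moment is at most $2\beta_1^k$.

Now fix $L$ to satisfy both the requirement of Step 2 and $C_1q^{L-1}\le1/e$. Take $k=\lfloor\gamma_0\log(1/\varepsilon)/\log(eC_1)\rfloor$. Every moment of $\chi$ is then at most $C\varepsilon^\gamma$ in absolute value. If this $k$ is below $n_0$, the bound holds after enlarging $C$. If $\varepsilon=0$, let $k\to\infty$.

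*Step 5: Conclusion.* Each class sum is a fixed linear combination of the measures $\chi$. By Assumption 1, each $\nu_w$ is a fixed linear combination of class sums. This proves (3).

A real-analytic function that vanishes on a set of positive measure vanishes identically, and moments determine compactly supported measures. This gives the last statement of (a).

For (b), take a nonzero $x\in\mathbb R^W$ orthogonal to all class indicators, with $|x|\le1$. Let $\delta'$ and $\delta''$ be unit masses at two different points of the $(\eta,\theta)$-box. The two families

$$\mu_w^\pm=\frac{\delta'+\delta''\pm x_w(\delta'-\delta'')}{2|W|}$$

have the same class sums and the same mass in each OD pair. Their responses are therefore identical. $\square$

### Proof for Theorem 2

The first lemma is a moment comparison of the kind used by Kong and Valiant (2017).

**Lemma 2.** *If $\nu\in\mathcal D$ and $\|\nu\|_{\rm mom}\le e^{-k}$ with $k\ge1$, then $\|\nu\|_{\rm dist}\le C/k$ and $\|\nu\|_{\rm flow}\le Ce^{-ck}$. For $\delta\le1/2$, the set $\mathcal M$ has a $\delta$-net for $\max\{\|\cdot\|_{\rm mom},\|\cdot\|_{\rm flow}\}$ of cardinality at most $\exp(C\log^3(1/\delta))$.*

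*Proof for Lemma 2.* Work on the rectangle $[\beta_0,\beta_1]\times[\lambda_0,\lambda_1]$. A bounded Lipschitz function of $(\eta,\theta)$ extends to a bounded Lipschitz function on this rectangle. By Jackson's theorem, it is within $C/p$ of a polynomial of degree $p$ in each variable.

By (6), the functions $S_i(\beta h(\lambda))$ are holomorphic and bounded on a complex neighborhood of the rectangle that does not depend on $h$. By Bernstein's theorem, they are within $Ce^{-cp}$ of such polynomials.

In both cases, the integral of the polynomial is at most $C^pe^{-k}$ in absolute value. Take $p=\lceil c'k\rceil$ with $c'$ small.

For the net, take $k=C\log(1/\delta)$. Moments with $\max(j,m)>Ck$ are smaller than $e^{-k}$. Divide the range of each of the remaining $O(k^2)$ moments into intervals of length $e^{-k}$, and select one member of $\mathcal M$ from each nonempty cell. $\blacksquare$

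The next lemma is a standard Remez-type estimate; see Nazarov et al. (2003) for sharper forms. Let $\mathcal B=\{z\in U^L:|z|\le\bar c+1\}$.

**Lemma 3.** *Let $g$ be holomorphic and bounded by 4 on the tube $|\operatorname{Im}z|<1$ over $U^L$. Suppose $\max_{\mathcal B}|g|\ge e^{-k}$ with $k\ge1$. Then, for $0<\delta\le1/2$,*

$$\operatorname{vol}\{z\in\mathcal B:|g(z)|<\delta^{Ck}\}\le C\delta .$$

*Proof for Lemma 3.* Restrict $g/4$ to a line through a maximizer, in a real Euclidean unit direction. Map the strip $|\operatorname{Im}\zeta|<1$ conformally onto the unit disc, sending the maximizer to 0. The part of the line inside $\mathcal B$ is mapped, with bounded distortion, into $[-r,r]$ for a fixed $r<1$.

By Jensen's formula, the resulting function $f$ has $n\le Ck$ zeros $\zeta_l$ in the disc of radius $(1+r)/2$. Divide out their Blaschke factors and apply Harnack's inequality to minus the logarithm of the modulus of the quotient. This gives

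$$|f(\zeta)|\ge e^{-Ck}\prod_l\frac{|\zeta-\zeta_l|}2\qquad\text{on }[-r,r].$$

By Cartan's lemma, $\prod_l|\zeta-\zeta_l|\ge\delta^n$ outside discs whose radii sum to at most $2e\delta$. The exceptional set on each line thus has length at most $C\delta$. Integrate over directions in polar coordinates. $\blacksquare$

**Lemma 4.** *There is a constant $C_2$ with the following property. Let $NT\ge3$, $2\le k\le\log(NT)$, and $p,\epsilon\in(0,1]$. Suppose that every $\nu\in\mathcal D$ with $\|\nu\|_{\rm mom}\ge e^{-k}$ satisfies*

$$\mathbb P\big(|F_\nu(h^t)|\ge\epsilon\mid\mathcal F_{t-L-1}\big)\ge p\qquad\text{for all }t>L. \tag{11}$$

*If both $pT$ and $p\epsilon^2NT$ exceed $C_2\log^3(NT)$, then (4) holds with $k$ in place of $K$.*

*Proof for Lemma 4.* Take the net of Lemma 2 with $\delta=1/(NT)$. For each net point $\nu$, put $g_t^\nu=F_{\nu-\mu}(h^t)$, which is $\mathcal F_{t-1}$-measurable. Let $\xi_t=(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}])/N$. All sums below run over $T/2<t\le T$.

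Let $\hat\nu$ be a net point within $\delta$ of $\hat\mu$. The remainder in (1) is at most $\delta$ on these days, because $T\ge C_2\log^3(NT)$. Comparing the objective (2) at $\hat\mu$ and at $\mu$ gives

$$\sum\|g_t^{\hat\nu}\|_2^2\le2\sum\langle\xi_t,g_t^{\hat\nu}\rangle+CT\delta .$$

By Hoeffding's lemma, $\mathbb E[e^{\langle x,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{|A|\|x\|_2^2/(8N)}$. Hence, for each net point,

$$\mathbb E\exp\Big\{\frac{2N}{|A|}\sum\Big(\langle\xi_t,g_t^\nu\rangle-\tfrac14\|g_t^\nu\|_2^2\Big)\Big\}\le1 .$$

Markov's inequality and a union bound over the net show that, with probability at least $1-\delta$,

$$\sum\|g_t^{\hat\nu}\|_2^2\le C\log^3(NT)/N. \tag{12}$$

Next, fix a net point with $\|\nu-\mu\|_{\rm mom}\ge e^{-k}$, and inspect every $L$th day. The event in (11) for day $t$ belongs to $\mathcal F_{t-1}$, which is the conditioning field for day $t+L$. The number of these events that occur therefore stochastically dominates a binomial variable with at least $T/(3L)$ trials and success probability $p$.

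By the Chernoff bound, $\sum\|g_t^\nu\|_2^2\ge cpT\epsilon^2$ except with probability $e^{-cpT}$. If $C_2$ is large, this holds for all such net points with probability at least $1-\delta$, and it is incompatible with (12).

Thus $\|\hat\mu-\mu\|_{\rm mom}\le e^{-k}+\delta\le e^{-(k-1)}$ with probability at least $1-2\delta$. The losses are bounded, so Lemma 2 completes the proof. $\blacksquare$

*Upper bounds.* Let $\|\nu\|_{\rm mom}\ge e^{-k}$, and condition on $\mathcal F_{t-L-1}$. Then $F_\nu(h^t)$ is a function of the window $z=(c_{t-1},\dots,c_{t-L})$. By Theorem 1, one of its coordinates $g$ satisfies $\max_{\mathcal B}|g|\ge e^{-Ck}$.

Under Assumption 2, the conditional density of $z$ is at most $s^{-dL}$. Lemma 3 with $\delta=cs^{dL}$ gives (11) with $p=1/2$ and $\epsilon=(s/e)^{Ck}$.

Take $k=c'\log(NT)/\log(e/s)$, with $c'$ small enough that $\epsilon^2\ge(NT)^{-1/2}$. Since $T\ge(\log N)^4$, Lemma 4 applies whenever $NT$ is large and $k\ge2$. In the remaining cases, $K$ is bounded and (4) is trivial. This proves (a).

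*Lower bounds.* Fix an interior type $(\eta_0,\theta_0,\rho_0)$ and an OD pair $w_0$. We compare two populations in which everyone has learning rate $\eta_0$, non-travel probability $\rho_0$, and the same initial perception. All commuters then share one perception $V_t$, determined by past costs.

Outside $w_0$, all sensitivities equal $\theta_0$. Inside $w_0$, they are $(\theta^n)$ in one population and $(\tilde\theta^n)$ in the other. Denote the two targets by $\mu$ and $\tilde\mu$, and define

$$\ell(\theta,V,\omega)=\log\Big(\rho_0+(1-\rho_0)\sum_{i\in P^{w_0}}S_i(\theta V)e^{\mathrm i\omega_i}\Big).$$

By (6), $\ell$ is holomorphic and bounded by 1 when $|\operatorname{Im}(\theta V)|\le1$ and $|\omega|\le1/5$. The comparison of counts through logarithms of characteristic functions follows Diakonikolas et al. (2016).

**Lemma 5.** *Let $N\ge N_0$ and $T\le\exp(N^{1/4})$. Suppose costs are either exogenous and independent across days, or given by Assumption 3. Suppose that, under the first population, $V_1,\dots,V_T$ all lie in a set $\mathcal V$ with probability at least $3/4$. Suppose also that*

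$$\Big|\sum_n\ell(\theta^n,V,\omega)-\sum_n\ell(\tilde\theta^n,V,\omega)\Big|\le(NT)^{-M-1} \tag{13}$$

*for $V\in\mathcal V$ and real $|\omega|\le N^{-1/4}$. If $\|\mu-\tilde\mu\|_{\rm dist}\ge c/k$ with $k\ge1$, then (5) holds with $k$ in place of $K$, even when path counts are observed.*

*Proof for Lemma 5.* Given $V_t=V\in\mathcal V$, compare the two characteristic functions of the path counts of $w_0$. For $|\omega|\le N^{-1/4}$, they differ by at most $(NT)^{-M-1}$, since the exponential is 1-Lipschitz on the left half-plane.

All choice probabilities, including that of staying home, are bounded below. Elsewhere on $[-\pi,\pi]^{P^{w_0}}$, both functions therefore have modulus at most $e^{-cN|\omega|^2}\le e^{-c\sqrt N}$. By Fourier inversion, the total variation distance between the two laws is at most

$$(N+1)^M\big((NT)^{-M-1}+2e^{-c\sqrt N}\big)\le\frac1{4T}.$$

The counts of the other OD pairs are conditionally independent of these and have identical laws. Coupling day by day, we can make the two complete data sets agree with probability at least $1/2$. In either norm, every estimator then has expected error at least $\|\mu-\tilde\mu\|/4$ under one of the populations.

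Finally, Lemma 2 gives $\|\mu-\tilde\mu\|_{\rm mom}\ge e^{-Ck}$. Since $|F_\nu(h)|\le M\|\nu\|_{\rm flow}$, Theorem 1 gives $\|\mu-\tilde\mu\|_{\rm flow}\ge e^{-Ck}$. $\blacksquare$

We construct the populations from Chebyshev polynomials, in the manner of Diakonikolas et al. (2016) and Kong and Valiant (2017). For $3\le k\le N_{w_0}$, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Each equation $\mathcal T_k(x)=\pm1/2$ has $k$ roots in $(-1,1)$. By Newton's identities, the two root sets have equal power sums of every order below $k$, and both have mean square $1/2$.

Fix a small constant $b>0$. Assign the sensitivities $\theta_0+bx$ using $\lfloor N_{w_0}/k\rfloor$ copies of one root set or the other. Give the remaining commuters sensitivity $\theta_0$.

The function $(1-x^2)\mathcal T_k(x)/k$ is 3-Lipschitz on $[-1,1]$, and its averages over the two root sets are $\pm1/(4k)$. Hence $\|\mu-\tilde\mu\|_{\rm dist}\ge c/k$.

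Suppose $\ell(\cdot,V,\omega)$ is holomorphic and bounded by 1 on $|\theta-\theta_0|\le b/u$, where $0<u\le1/2$. The Taylor terms of order below $k$ cancel between the populations, so

$$\Big|\sum_n\ell(\theta^n,V,\omega)-\sum_n\ell(\tilde\theta^n,V,\omega)\Big|\le4Nu^k. \tag{14}$$

To prove (b), let $V_1=0$, and let the costs be independent and uniform on a cube of side $s$ centered at the origin of $U$. Assumption 2 holds, and $|V_t|\le s\sqrt M/2$. If $b\le2/(e\sqrt M)$, then (14) applies with $u=s/e$.

The choice $k=\lceil CK\rceil$ now gives (13). It satisfies $k\le N_{w_0}$ for large $N$, because $K\le1+\log N+N^{1/4}$. Lemma 5 yields (5). $\square$

### Proof for Theorem 3

**Lemma 6.** *Fix $C_3>0$. For all sufficiently large $N$, every integer vector within $C_3\sqrt N$ of $\mathbb E[O_t\mid\mathcal F_{t-1}]$ has conditional probability at least $N^{-M}$.*

*Proof for Lemma 6.* All choice probabilities exceed a constant $p_0>0$. Divide the commuters of each OD pair as evenly as possible into groups indexed by its paths.

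Generate the choice of a member of group $i$ in two stages. With probability $2p_0$, a fair coin decides between path $i$ and staying home. Otherwise, the choice is drawn from the residual distribution. Given everything except the coins, $O_t$ is a fixed vector plus independent $\operatorname{Bin}(n_i,1/2)$ coordinates.

The mean under this conditioning is a sum of $N$ independent bounded vectors. By Chebyshev's inequality, with probability at least $1/2$ it lies within $C\sqrt N$ of $\mathbb E[O_t\mid\mathcal F_{t-1}]$ and all $n_i\ge cN$. On this event, Stirling's formula gives probability at least $cN^{-M/2}$ to the prescribed vector, with $c$ depending on $C_3$. $\blacksquare$

*Part (a).* We verify (11) with $p=N^{-ML}$ and $\epsilon=N^{-Ck}$, for $2\le k\le cN^{1/4}$. Condition on $\mathcal F_{t-L-1}$, and take the coordinate $g$ used in the proof of Theorem 2(a).

Let $x^\circ$ be the sequence of path shares on the next $L$ days that would result if each day's shares equaled their conditional expectation. Let $z^\circ$ be the corresponding cost window, and set

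$$\mathcal B^\circ=\{z\in U^L:|z-z^\circ|\le N^{-1/2}\}.$$

We first show that attainable windows are closely spaced in $\mathcal B^\circ$. The shares in $x^\circ$, including the non-travel shares, are bounded away from zero. The Jacobian $\Delta^\top\operatorname{diag}(\tau_a')\Delta$ of $\Gamma$ is therefore uniformly positive definite on $U$ at these points.

By the inverse function theorem, every window in $\mathcal B^\circ$ is generated by shares within $CN^{-1/2}$ of $x^\circ$. Rounding the shares to multiples of $1/N$ moves the window by at most $C/N$.

Expected shares are Lipschitz in past costs, and $\Gamma$ is Lipschitz. Along a rounded sequence, each day's shares are thus within $CN^{-1/2}$ of their conditional expectation. By Lemma 6, the whole sequence has conditional probability at least $N^{-ML}$.

It remains to find one rounded window at which $g$ is large. Lemma 3 with $\delta=cN^{-dL/2}$ gives

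$$G:=\max_{\mathcal B^\circ}|g|\ge N^{-C_4k}.$$

Let $Q$ be the Taylor polynomial of $g$ at $z^\circ$ of degree $m=\lceil2C_4k\rceil+2$. Cauchy's inequality along lines gives $|g-Q|\le8N^{-m/2}\le G/8$ on $\mathcal B^\circ$.

On a fixed convex body, the gradient of a polynomial of degree $m$ is at most $Cm^2$ times its supremum (Wilhelmsen, 1974). After rescaling, $|\nabla Q|\le Cm^2\sqrt N\,G$ on $\mathcal B^\circ$.

Move a maximizer of $|g|$ toward $z^\circ$ by a sufficiently large multiple of $1/N$, and then round as above. The resulting window lies in $\mathcal B^\circ$ and is within $C/N$ of the maximizer. At this window,

$$|g|\ge G-G/4-Cm^2N^{-1/2}G\ge G/2,$$

because $k\le cN^{1/4}$. This proves (11).

Take $k=c'\log T/\log N$ with $c'$ small. If $k<2$, then $K$ is bounded and (4) is trivial. Otherwise, $p\ge T^{-1/2}$ and $\epsilon^2\ge T^{-1/4}$, and Lemma 4 gives (4).

*Confinement near equilibrium.* For (b) and (c), use the populations of Lemma 5, with the stable type as $(\eta_0,\theta_0,\rho_0)$. Suppose the vector $\boldsymbol\theta$ of sensitivities in pair $w_0$ has entries in $[\theta_0-b,\theta_0+b]$. Define $\Psi_{\boldsymbol\theta}$ by replacing $S_i(\theta_0V)$ in $\Psi$ with the average of $S_i(\theta^nV)$, for $i\in P^{w_0}$.

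As $b\to0$, these maps converge to $\Psi$ in $C^1$ near $V^*$, uniformly in $N$ and $\boldsymbol\theta$. Choose a norm in which the Jacobian of $\Psi$ at $V^*$ has norm below one. For small $b$, all $\Psi_{\boldsymbol\theta}$ are contractions of one fixed ball, with a common ratio. Their fixed points $V^*(\boldsymbol\theta)$ lie in the concentric ball of half the radius and depend continuously on $\boldsymbol\theta$.

Start the process at $V_1=V^*(\boldsymbol\theta)$. By Hoeffding's inequality, all shares stay within $N^{-1/4}$ of their conditional expectations with probability at least $1-2MTe^{-2\sqrt N}\ge3/4$. On this event, $V_{t+1}=\Psi_{\boldsymbol\theta}(V_t)+O(N^{-1/4})$. By induction,

$$V_t\in\mathcal V:=\{V:|V-V^*(\boldsymbol\theta)|\le CN^{-1/4}\}\qquad\text{for all }t\le T. \tag{15}$$

*Part (c).* Let $w_0$ be the pair with equal equilibrium costs. Then $S_i(\theta V)=S_i(\theta(V-V^*))$ for $i\in P^{w_0}$. It follows that $V^*(\boldsymbol\theta)=V^*$ for every $\boldsymbol\theta$, and that (14) holds on $\mathcal V$ with $u=CN^{-1/4}$. The Chebyshev populations with $k=\lceil CK\rceil$ satisfy (13), and Lemma 5 gives (5).

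*Part (b).* Sufficiency follows from (a), using only the first $\lfloor\exp(N^{1/4})\rfloor$ days if more are available. For necessity, it suffices to bound both risks away from zero when $T\le N^\alpha$ for a fixed $\alpha$.

Fix an integer $k>4+4(\alpha+1)(M+1)$. To each $\boldsymbol\theta$, associate the point $V^*(\boldsymbol\theta)$ and the Taylor coefficients of order below $k$ of

$$(V,\omega)\mapsto\sum_n\ell(\theta^n,V,\omega)\quad\text{at }(V^*(\boldsymbol\theta),0).$$

Taking real and imaginary parts, this defines a continuous map into $\mathbb R^{J-1}$, where $J$ does not depend on $N$.

Form $J$ groups of $\lfloor N_{w_0}/J\rfloor$ commuters. For $x$ on the boundary of $[-1,1]^J$, give group $j$ the sensitivity

$$\theta_0+\frac bJ\Big(j-1+\frac{x_j}4\Big),$$

and give the remaining commuters sensitivity $\theta_0$.

By the Borsuk–Ulam theorem, some $x$ and $-x$ have the same image in $\mathbb R^{J-1}$. The two resulting populations have the same fixed point and the same Taylor coefficients. On the set (15), the left side of (13) is therefore at most $CN(CN^{-1/4})^k$. By the choice of $k$, this is below $(NT)^{-M-1}$ for large $N$.

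Some coordinate satisfies $|x_j|=1$. Test the two measures against a 1-Lipschitz tent function in $\theta$ of half-width $b/(2J)$, centered at the sensitivity of group $j$ under $x$. The function vanishes at that group's sensitivity under $-x$ and at the sensitivities of all other groups. The contributions of the remaining commuters cancel.

Hence $\|\mu-\tilde\mu\|_{\rm dist}\ge c/J^2$. Lemma 5, applied with $J^2$ in place of $k$, bounds both risks below by positive constants that do not depend on $N$. $\square$
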